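# UNIVERSAL PORTFOLIOS FOR DISCONTINUOUS PAST-DEPENDENT TARGET CLASSES UNDER A VOLATILITY BAND

Claude

*Autonomous unpublished manuscript*

We construct pathwise universal portfolios for classes of bounded trading rules that may depend discontinuously on a fixed number of past returns. The dependence need only be definable in an o-minimal structure, which covers thresholds, moving average crossovers and decision trees. We assume that realized volatility stays in a known band, and that the investor can trade without cost and with leverage inside each period. With enough trading and leverage, a class with $p$ linear parameters and $d$ other parameters is tracked over $T$ periods to within a factor $T^{p/2+d/\alpha+o(1)}$. Here $\alpha\in(0,1]$ is Barenblatt's anomalous exponent for the band. We prove that this exponent of $T$ cannot be improved in general, and we find the exponent governing the further loss from limited trading and leverage. An investor confined to long positions falls exponentially far behind a single threshold class in the worst case, however often she trades.

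KEY WORDS: universal portfolios, side information, uncertain volatility, superhedging, o-minimal structures

## 1. INTRODUCTION

Imagine an investor who looks back over many months of prices and considers the rule "hold the stock whenever last month's return exceeded $\theta$." She finds the level $\theta$ that would have earned the most. Could she have done nearly as well without hindsight?

If she trades once a month, she could not. The market can place a return in the middle of the interval of levels that have done best so far, and then move up or down at random. Half of those levels will have called the move correctly, and the market can repeat this forever. This is the classical obstruction to learning thresholds online (Littlestone 1988; see V'yugin and Trunov 2012 for a related obstruction in trading). It matters because most technical trading rules contain a comparison.

Pathwise theories of universal investment have therefore relied on continuity in the parameter. Cover (1991) treated constant rebalanced portfolios, and Cover and Ordentlich (1996) added finitely many given states of side information. Cross and Barron (2003) allowed a continuum of states. For rules that are Lipschitz in a $d$-dimensional parameter, and bounded wealth relatives, they bounded the ratio of hindsight wealth to achieved wealth by $O(T^d)$. They also studied a model in which rules are updated once a period while trading takes place $n$ times a period. For linear rules with $p$ parameters, and under conditions on the path, they obtained in that model

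$$
W_T^*/\widehat W_T\le C\,T^{p/2}\exp\{CTn^{-1/2+\eta}\}.\tag{1.1}
$$

Later pathwise results for large classes, such as Cuchiero, Schachermayer, and Wong (2019) and Allan et al. (2023), also require regular portfolio maps.

Discontinuous rules have been handled by making the side information random. Bhatt, Ryu, and Kim (2022) bound expected regret for stationary side information satisfying a uniform convergence condition. They ask whether stochastic assumptions can be removed. In online prediction, Haghtalab, Roughgarden, and Shetty (2021), Bhatt, Haghtalab, and Shetty (2023), and Block, Rakhlin, and Simchowitz (2023) assume that the side information is drawn from distributions that cannot concentrate.

Our first aim is to remove the randomness when the side information consists of past returns. We use the two time scales of Cross and Barron. We assume that within each period the realized covariance accumulates at a rate between $\sigma_-^2$ and $\sigma_+^2$, up to a small error $h$, and we allow a sufficiently large leverage $\Lambda$. For every class that is *tame* in the sense of Section 2 and every small $\eta>0$, we construct a strategy with

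$$
W_T^*/\widehat W_T\le C\,T^{\,p/2+d/\alpha+\eta}\exp\bigl\{CT(\sqrt h+1/\Lambda)^{\alpha-\eta}\bigr\}\tag{1.2}
$$

on every such path. The rules need not be continuous in the $d$ nonlinear parameters, and those parameters need not be bounded.

Our second aim is to show that (1.2) is the right answer. For a simple threshold class, both exponents are optimal up to $\eta$. Thus a linear parameter costs $\frac12\log T$ in log wealth, while a threshold costs $\frac1\alpha\log T$. The number $\alpha$ depends only on $\sigma_+/\sigma_-$. It comes from Barenblatt's equation of elasto-plastic filtration (Barenblatt 1996; Kamin, Peletier, and Vázquez 1991; Armstrong and Trokhimtchouk 2010). It is known to govern how well a controlled martingale can be aimed at a point (Armstrong and Zeitouni 2016, following Gurel-Gurevich, Peres, and Zeitouni 2014).

The idea is to buy insurance. To separate two nearly identical rules, the market must end a period very close to a discontinuity. An investor who trades inside the period can bet on this event at long odds, since a price that must keep fluctuating is hard to aim. Each account in our portfolio follows one rule and spends a small premium on such bets. The proceeds cover its shortfall against all nearby rules. The bets are superhedges in the spirit of Avellaneda, Levy, and Parás (1995) and Lyons (1995).

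We note the scope of the results. Our volatility condition concerns every subinterval of a period, so in this respect it is stronger than the conditions of Cross and Barron. We impose no separate bound on drifts or period returns. There are no transaction costs, and we do not obtain an algorithm that is efficient in $d$.

## 2. PRELIMINARIES

There are $m$ stocks and cash. Period $\tau=1,2,\dots$ is the interval $[\tau-1,\tau]$, and trades occur at the multiples of $1/n$. Let $Z_t\in\mathbf R^m$ be the vector of log prices, and put

$$
\delta_t=Z_t-Z_{t-1/n},\qquad \mu_\tau=Z_\tau-Z_{\tau-1},\qquad K(s,t)=\sum_{s<r\le t}\delta_r\delta_r^{\top}.
$$

**Volatility condition.** Fix $0<\sigma_-\le\sigma_+$ and a tolerance $h\ge\sigma_+^2/n$. A period is *admissible* if all trading times $s<t$ in it satisfy

$$
\bigl(\sigma_-^2(t-s)-h\bigr)I\ \preceq\ K(s,t)\ \preceq\ \bigl(\sigma_+^2(t-s)+h\bigr)I.\tag{2.1}
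$$

A path is admissible if all its periods are. In particular $|\delta_t|^2\le2h$ on such a path.

A portfolio $b\in\mathbf R^m$ lists the proportions of wealth held in the stocks, with the remainder in cash. In one step it multiplies wealth by $1+b\cdot(e^{\delta}-\mathbf 1)$, where the exponential is taken coordinatewise. A *strategy with leverage* $\Lambda\in[1,\infty]$ is a nonanticipating choice of portfolios with $|b|\le\Lambda$ whose wealth stays positive on admissible paths. We call

$$
\varepsilon_*=\sqrt h+1/\Lambda
$$

the *resolution*.

Fix an o-minimal structure on the real field (van den Dries 1998), and call its definable sets and maps *tame*. By Wilkie (1996), the reader may take this to mean anything described by a finite formula built from real constants, arithmetic, $\exp$, inequalities, logical connectives and quantifiers over real variables.

**DEFINITION 2.1.** Let $s_{\tau-1}=(\mu_{\tau-k},\dots,\mu_{\tau-1})$ be the last $k$ returns. Let $\xi_{\tau-1}$ be any other side information, taking values in an arbitrary set and known at the start of period $\tau$. A *tame target class* consists of the rules

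$$
b_\tau(\theta,\beta)=A\bigl(\xi_{\tau-1},f(\theta,s_{\tau-1})\bigr)\begin{pmatrix}1\\ \beta\end{pmatrix},\qquad \theta\in\Theta,\quad\beta\in[0,1]^p,\tag{2.2}
$$

where

1. $\Theta$ is a nonempty tame set of dimension $d$;
2. $f:\Theta\times\mathbf R^{mk}\to\mathbf R^q$ is bounded and tame;
3. the $m\times(p+1)$ matrix $A(\xi,\cdot)$ is bounded and Lipschitz on the range of $f$, uniformly in $\xi$.

Each rule holds cash in the first $k$ periods. In each later period it rebalances to $b_\tau(\theta,\beta)$ at every trade.

Examples include moving average crossovers and breakouts computed from period-end prices, rules that rank stocks by recent returns, decision trees, and neural networks with a fixed architecture and bounded output. When $f$ is constant, (2.2) is a linear class as in Cross and Barron (2003), with a bounded parameter.

Initial wealth is 1. Let $W_T(\theta,\beta)$ be the wealth of a rule, $W_T^*$ its supremum over the class, and $\widehat W_T$ the wealth of the investor.

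**DEFINITION 2.2.** The *minimax regret* is $R_T=\inf\sup\log(W_T^*/\widehat W_T)$. The infimum is over strategies with leverage $\Lambda$. The supremum is over admissible paths and side information sequences.

Constants $c,C>0$ may change from line to line. They may depend on the band, the class or tame family under discussion, and the exponents chosen. They never depend on $T,n,h,\Lambda$ or the path.

Let $w_\tau(b)$ be the factor earned by rebalancing to $b$ throughout period $\tau$. Suppose $|b|\le B$, all $|\delta_t|^2\le2h$, and $h$ is small in terms of $B$. Differentiating $\sum\log(1+b\cdot(e^{\delta_t}-\mathbf 1))$ gives

$$
\nabla\log w_\tau(b)=\mu_\tau+O\bigl(\operatorname{tr}K(\tau-1,\tau)\bigr),\qquad
\nabla^2\log w_\tau(b)=O\bigl(\operatorname{tr}K(\tau-1,\tau)\bigr).\tag{2.3}
$$

In an admissible period the trace is $O(1)$. Note also that $w_\tau(0)=1$.

## 3. INSURANCE AGAINST A FLAT BOUNDARY

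### 3.1. The Exponent $\alpha$

Define

$$
G(x)=\max\{\sigma_-^2x,\ \sigma_+^2x\},\qquad \mathcal L_\gamma\psi(z)=G(\psi''(z))+z\psi'(z)+\gamma\psi(z).
$$

The following fact is known from the work on Barenblatt's equation cited above.

**LEMMA 3.1.** *There are $\alpha\in(0,1]$, depending only on $\sigma_+/\sigma_-$, and a positive even $C^2$ function $\varphi$ with $\mathcal L_\alpha\varphi=0$. The function $\varphi''$ is Lipschitz, and $\varphi$ and its first three derivatives decay faster than any power. Moreover $\alpha=1$ exactly when $\sigma_-=\sigma_+$, and $\alpha\to0$ as $\sigma_+/\sigma_-\to\infty$.*

*Proof.* See the Appendix, which gives an explicit equation for $\alpha$. □

We need versions of $\varphi$ with some room to spare. Let $\chi(z)=(1+z^2)^{-1}$.

**LEMMA 3.2.** *Let $\gamma\in(0,3/2]$ with $\gamma\ne\alpha$. For small $c_1>0$ the following hold.*

*(a) If $\gamma<\alpha$, then $\psi=\varphi+4c_1\chi$ satisfies $\mathcal L_\gamma\psi\le-c_1\chi$.*

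*(b) If $\gamma>\alpha$, then $\psi=\varphi-4c_1\chi$ satisfies $\mathcal L_\gamma\psi\ge c_1\chi$. It is positive at $0$ and negative outside a bounded interval.*

*In either case put $u(v,y)=v^{-\gamma/2}\psi(y/\sqrt v)$ and $z=y/\sqrt v$. For $0\le a\le\frac12$ and $|x|\le1$,*

$$
\begin{aligned}
&v^{\gamma/2}\bigl[u\bigl(v(1-a),\,y+x\sqrt v\bigr)-u(v,y)\bigr]\\
&\qquad=x\psi'(z)+\tfrac12x^2\psi''(z)+\tfrac12a\bigl(z\psi'(z)+\gamma\psi(z)\bigr)+O\bigl(|x|^3+a|x|+a^2\bigr)\chi(z).
\end{aligned}\tag{3.1}
$$

*Proof.* As $|z|\to\infty$ we have $\mathcal L_\gamma\chi/\chi\to\gamma-2$. Since $\varphi>0$, it follows that $\mathcal L_\gamma\chi\le-\chi/4+C\varphi$. The operator $\mathcal L_\gamma$ is subadditive and positively homogeneous, and $\mathcal L_\gamma\varphi=(\gamma-\alpha)\varphi$. Parts (a) and (b) follow once $4c_1C\le|\gamma-\alpha|$ and $4c_1<\varphi(0)$.

For $a=0$, (3.1) is Taylor's formula, because $|\psi'''|\le C\chi$. The derivative of the left side in $a$ is $\frac12(1-a)^{-\gamma/2-1}\psi_1\bigl((z+x)/\sqrt{1-a}\bigr)$, where $\psi_1=z\psi'+\gamma\psi$. Since $|\psi_1|+(1+|z|)|\psi_1'|\le C\chi$, this derivative equals $\frac12\psi_1(z)+O(a+|x|)\chi(z)$. Integrate in $a$. □

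### 3.2. The Cost of a Claim

Let $F\ge0$ be a function of the returns in $\ell$ consecutive periods. Its *cost* $\Pi_\ell(F)$ is the infimum of the initial wealths from which some strategy with leverage $\Lambda$ ends with at least $F$ on every admissible path. This is an upper expectation in the sense of Shafer and Vovk (2019).

The cost is monotone and positively homogeneous. It is subadditive, because dividing wealth among accounts produces a convex combination of their portfolios. Running one strategy after another gives the tower inequality

$$
\Pi_\ell(F)\le\Pi_{\ell-1}(\bar F),\qquad \bar F(\mu_1,\dots,\mu_{\ell-1})=\Pi_1\bigl(F(\mu_1,\dots,\mu_{\ell-1},\cdot)\bigr).\tag{3.2}
$$

For fixed $L$, small $h$ and large $\Lambda$, we also have

$$
\Pi_1\bigl(e^{L|\mu|}\bigr)\le C(L).\tag{3.3}
$$

Indeed, $e^{L|\mu|}$ is at most the sum of $e^{b\cdot\mu}$ over the $2m$ vectors $b=\pm L\sqrt m\,e_j$, and $e^{b\cdot\mu}\le Cw(b)$ by (2.3).

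Call a set $S\subset\mathbf R^m$ *$\lambda$-flat* if some unit vector $\nu$ satisfies $|\nu\cdot(x-y)|\le\lambda|x-y|$ for all $x,y\in S$. The next lemma constructs the basic bet.

**LEMMA 3.3.** *For each $\gamma\in(0,\alpha)$ there are $\lambda>0$ and $C$ such that, for every nonempty $\lambda$-flat set $S$ and every $\varepsilon\ge\varepsilon_*$,*

$$
\Pi_1\bigl(1\{\operatorname{dist}(\mu,S)\le\varepsilon\}\bigr)\le C\varepsilon^\gamma .
$$

*Proof.* Take $\psi$ and $u$ from Lemma 3.2(a), and let $\zeta=c_1/(1+m\sigma_+^2)$. We shall choose a small $\rho$, and after it small $\lambda,\bar v\in(0,1)$ and a large $M$. It suffices to treat $M\varepsilon_*\le\varepsilon\le\sqrt{\bar v/2}$. Smaller radii can be multiplied by $M$, and for larger ones it is enough to hold cash.

On $S$ the function $x\mapsto\nu\cdot x$ is $\lambda$-Lipschitz. Extend it to a $\lambda$-Lipschitz function $g$ on $\mathbf R^m$, and set $Y(x)=\nu\cdot x-g(x)$. Then $|Y(x)|\le2\operatorname{dist}(x,S)$. Take the period to be $[0,1]$, and put

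$$
X_t=Z_t-Z_0,\qquad v_t=1-t+\varepsilon^2,\qquad u_t=u(v_t,Y(X_t)).
$$

Start with wealth $(\bar v/2)^{-\gamma/2}\max\psi$. Hold cash until the first trading time at which $v_t\le\bar v$. Since $1/n\le\varepsilon^2/(M\sigma_+)^2$, we then have $v_t\ge\bar v/2$, so wealth is at least $u_t$.

Divide the remaining time into blocks. For a block starting at $s$, write

$$
v=v_s,\qquad z=Y(X_s)/\sqrt v,\qquad a=(t-s)/v,\qquad\Delta_t=(X_t-X_s)/\sqrt v .
$$

The block is *complete* at the first $t$ with $a+|\Delta_t|^2\ge\rho^2$, and the next block starts there. The last block may be cut off at $t=1$. Because $h\le v/M^2$, for large $M$ we have $a\le2\rho^2$ and $|\Delta_t|\le2\rho$ throughout the block, including its endpoint. By (2.1), the eigenvalues of $\widetilde K=K(s,t)/v$ lie in $[\sigma_-^2a-M^{-2},\ \sigma_+^2a+M^{-2}]$.

At time $t$ in the block, invest the following amounts of money in the stocks:

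$$
H_t=v^{-(\gamma+1)/2}\bigl(\psi'(z)\nu+\Gamma\Delta_t\bigr),\qquad\Gamma=\psi''(z)\nu\nu^\top+\zeta\chi(z)I.\tag{3.4}
$$

Then $|H_t|\le Cv^{-(\gamma+1)/2}\chi(z)$. Use $e^\delta-\mathbf 1=\delta+O(|\delta|^2)$ and sum by parts. The gain from $s$ to $t$ is

$$
v^{-\gamma/2}\Bigl[\psi'(z)\,\nu\cdot\Delta_t+\tfrac12\Delta_t^\top\Gamma\Delta_t-\tfrac12\operatorname{tr}(\Gamma\widetilde K)+O(\sqrt{\bar v})\chi(z)\Bigr],
$$

and

$$
\operatorname{tr}(\Gamma\widetilde K)\le aG(\psi''(z))+\zeta m\sigma_+^2a\chi(z)+CM^{-2}\chi(z).
$$

On the other hand, $u_t-u_s$ is given by (3.1) with an $x$ satisfying $|x-\nu\cdot\Delta_t|\le2\lambda\rho$. Subtracting, and using $\mathcal L_\gamma\psi\le-c_1\chi$, we find

$$
\text{gain}-(u_t-u_s)\ge v^{-\gamma/2}\chi(z)\Bigl[\tfrac\zeta2\bigl(a+|\Delta_t|^2\bigr)-C\bigl(\rho^3+\lambda+\sqrt{\bar v}+M^{-2}\bigr)\Bigr].
$$

Here $C$ does not depend on $\rho,\lambda,\bar v,M$. Choose these constants, in the stated order, so that the subtracted term is at most $\zeta\rho^2/2$.

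The right side is then nonnegative at the end of a complete block. By induction, wealth is at least $u_s$ at the start of every block. Inside a block it is at least $u_t-\frac12\zeta\rho^2v^{-\gamma/2}\chi(z)$. Now $u_t=v^{-\gamma/2}(\psi(z)+O(\rho)\chi(z))$ and $\psi\ge4c_1\chi$. For small $\rho$, therefore,

$$
\text{wealth at time }t\ \ge\ u_t/2\ \ge\ c_1v^{-\gamma/2}\chi(z).
$$

So wealth is positive, and the leverage used is at most $C/\sqrt v\le C/\varepsilon\le C\Lambda/M$. This is at most $\Lambda$ for large $M$.

Final wealth is at least $\frac12\varepsilon^{-\gamma}\psi(Y(\mu)/\varepsilon)$, which exceeds $c\varepsilon^{-\gamma}$ when $\operatorname{dist}(\mu,S)\le\varepsilon$. The initial wealth was a constant, so rescaling proves the lemma. □

## 4. INSURANCE AGAINST TAME BOUNDARIES

### 4.1. Geometric Lemmas

A *tame family* is the collection of fibers of one tame set. In this section constants are uniform over each family. We use the basic facts in van den Dries (1998): $C^1$ cell decomposition, definable choice, uniform finiteness, the monotonicity theorem, and the rules for dimension. We also use two deeper theorems.

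**(P) Parametrization** (Pila and Wilkie 2006, extending work of Yomdin and Gromov). Suppose the members of a tame family lie in a fixed bounded set and have dimension at most $e$. Then each is a union of at most $C$ images of tame $C^1$ maps on $(0,1)^e$ with derivatives bounded by $C$. In particular, each is covered by $C\varepsilon^{-e}$ balls of radius $\varepsilon\le1$.

**(Q) Quasi-convex decomposition** (Kurdyka and Parusiński 2006). There is a constant $M_m$, depending only on $m$, with the following property. Each member of a tame family of subsets of $\mathbf R^m$ is a union of a bounded number of pieces, such that any two points $x,y$ of a piece are joined within it by a piecewise $C^1$ curve of length at most $M_m|x-y|$.

**LEMMA 4.1.** *Let $\lambda>0$. Each member of a tame family of subsets of $\mathbf R^m$ of dimension less than $m$ is a union of at most $C$ sets that are $\lambda$-flat.*

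*Proof.* By cell decomposition we may assume that the members are $C^1$ manifolds. Fix a finite $(\lambda/M_m)$-net of the unit sphere. At each point, some net vector $\nu$ satisfies $|\nu\cdot e|\le\lambda/M_m$ for all unit tangent vectors $e$. Split the manifold according to the first such $\nu$, and apply (Q) to the parts. Integrating along the joining curves gives $|\nu\cdot(x-y)|\le\lambda|x-y|$. □

Let $\mathbb I=(-1,1)$. Cubes are open and parallel to the axes, and the radius of a cube is half its side. Write $\operatorname{inr}E$ for the supremum of the radii of cubes contained in $E$, or zero if there are none.

For $g:\mathbb I^N\to[-1,1]$, let $\operatorname{osc}_\varepsilon g(x)$ be the oscillation of $g$ over the points of $\mathbb I^N$ in the cube of radius $\varepsilon$ about $x$. Let $E_g(y,\varepsilon)$ be the set of $x\in\mathbb I^N$ for which this cube meets both $\{g>y\}$ and $\{g\le y\}$.

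**LEMMA 4.2.** *If $g$ ranges over a tame family and $0<\varepsilon\le1$, then $\int\operatorname{osc}_\varepsilon g\le C\varepsilon$ and $\operatorname{inr}E_g(y,\varepsilon)\le C\varepsilon$.*

*Proof.* The set $E_g(y,\varepsilon)$ lies in the $\sqrt N\varepsilon$-neighborhood of the boundary $S$ of $\{g>y\}$. Since $\dim S<N$, (P) shows that it has volume at most $C\varepsilon$. The first claim follows from $\operatorname{osc}_\varepsilon g\le\int_{-1}^1 1_{E_g(y,\varepsilon)}\,dy$.

Suppose $E_g(y,\varepsilon)$ contains a cube of radius $r\ge\varepsilon$. Translate and rescale this cube to $\mathbb I^N$. The images of $S$, intersected with $[-2,2]^N$, again form a tame family. The $(\sqrt N\varepsilon/r)$-neighborhood of this image covers $\mathbb I^N$, so (P) gives $2^N\le C\varepsilon/r$. □

**LEMMA 4.3.** *Let $E$ range over a tame family of subsets of $\mathbb I^N\times\mathbb I^m$, with fibers $E_x\subset\mathbb I^m$. For $0<t\le1$,*

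$$
\operatorname{inr}\{x:\operatorname{inr}E_x>t\}\le C\,\frac{\operatorname{inr}E}{t}.
$$

*Proof.* Suppose the set on the left contains a cube of radius $r$, necessarily with $r\le1$. For $x$ in this cube, choose tamely the center $y(x)$ of a cube of radius $t$ in $E_x$. Rescale the domain to $\mathbb I^N$ and apply Lemma 4.2 to the coordinates of $y$. For any $\varepsilon\le\frac12$, some $x_0\in\frac12\mathbb I^N$ has $\operatorname{osc}_\varepsilon y_j(x_0)\le C_1\varepsilon$ for all $j$, where we may take $C_1\ge1$.

Set $\varepsilon=t/(2C_1)$. In the original scale, $E$ then contains the product of a cube of radius $r\varepsilon$ with the cube of radius $t/2$ about $y(x_0)$. Hence $\operatorname{inr}E\ge r\varepsilon$. □

The last lemma counts the accounts we shall need. Onshuus and Quiroz (2015) give a related bound for $L^1$ and $L^2$ covering numbers under a fixed measure. Since we have no underlying measure, we use the Hausdorff distance.

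**LEMMA 4.4.** *Let $\{S_\theta:\theta\in\Theta\}$ be a tame family of nonempty subsets of $\mathbb I^N$, with $\dim\Theta=d$. For $0<\varepsilon\le1$, the set $\Theta$ can be split into at most $C\varepsilon^{-d}$ groups such that any two sets $S_\theta$ from one group are at Hausdorff distance less than $\varepsilon$.*

*Proof.* See the Appendix. □

### 4.2. The Cost of a Thin Set

Let $J(t)=t/(1+|t|)$, applied coordinatewise. Fix $L\ge1$. For $F\ge0$ on $\mathbb I^{m\ell}$ define the weighted cost

$$
P_\ell(F)=\Pi_\ell\Bigl(e^{L(|\mu_1|+\dots+|\mu_\ell|)}F(J\mu_1,\dots,J\mu_\ell)\Bigr).
$$

It inherits monotonicity, homogeneity, subadditivity and (3.2). By (3.3), $P_\ell(1)\le C$.

**THEOREM 4.1.** *Let $E$ range over a tame family of subsets of $\mathbb I^{m\ell}$, and let $0<\gamma<\alpha$. If $h$ is small enough and $\Lambda$ is large enough, then*

$$
P_\ell(1_E)\le C\varepsilon^\gamma\qquad\text{whenever }\ \varepsilon\ge\max\{\operatorname{inr}E,\ \varepsilon_*\}.
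$$

*Proof.* We may assume $\varepsilon<1$. Fix $\gamma_1\in(\gamma,\alpha)$.

First let $\ell=1$. Put $\kappa=(\gamma_1-\gamma)/2$, $R=(\kappa/L)\log(1/\varepsilon)$, and $E'=\{\mu:|\mu|\le R,\ J\mu\in E\}$. Then

$$
e^{L|\mu|}1_E(J\mu)\le\varepsilon^{-\kappa}1_{E'}(\mu)+\varepsilon\,e^{(L+L/\kappa)|\mu|}.
$$

The last term costs at most $C\varepsilon$ by (3.3). Since $J'\ge(1+R)^{-2}$ on $[-R,R]$, we have $\operatorname{inr}E'\le(1+R)^2\varepsilon$. So every point of $E'$ is within $\sqrt m(1+R)^2\varepsilon$ of the boundary of $E'$. With $R$ as an extra parameter, these boundaries form a tame family of dimension less than $m$. Lemmas 4.1 and 3.3 give $\Pi_1(1_{E'})\le C(1+R)^2\varepsilon^{\gamma_1}$. The case $\ell=1$ follows, because $\gamma_1-\kappa>\gamma$.

For $\ell>1$, let $x$ denote the first $m(\ell-1)$ coordinates. The case just proved, with exponent $\gamma_1$, gives

$$
P_1(1_{E_x})\le C\varepsilon^{\gamma_1}+C\sum_t t^{\gamma_1}1\{\operatorname{inr}E_x>t\},
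$$

where $t$ runs over the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below 1. By Lemma 4.3 and induction on $\ell$, each indicator has weighted cost at most $C(\varepsilon/t)^{\gamma_1}$. The tower inequality yields $P_\ell(1_E)\le C\varepsilon^{\gamma_1}(1+\log(1/\varepsilon))\le C\varepsilon^\gamma$. □

## 5. AN INSURED UNIVERSAL PORTFOLIO

### 5.1. Construction and Main Theorem

**THEOREM 5.1.** *Fix a volatility band, a tame target class, and $\eta\in(0,\alpha)$. There are constants $C,h_0,\Lambda_0$ with the following property. Whenever $\sigma_+^2/n\le h\le h_0$ and $\Lambda_0\le\Lambda\le\infty$, a single strategy with leverage $\Lambda$ satisfies*

$$
\frac{W_T^*}{\widehat W_T}\le C\,T^{\,p/2+d/\alpha+\eta}\exp\bigl\{CT\varepsilon_*^{\,\alpha-\eta}\bigr\}\tag{5.1}
$$

*for every $T\ge1$, every admissible path, and every side information sequence.*

*Proof.* Replace $\Lambda$ by $\min\{\Lambda,1/(8\sqrt h)\}$, which multiplies $\varepsilon_*$ by at most 9. We may assume that $\varepsilon_*\le1$ and that $\Lambda$ exceeds the leverage of every rule. Rescale $f$ so that it takes values in $\mathbb I^q$. Fix $\gamma\in(\alpha-\eta,\alpha)$ with $d/\gamma<d/\alpha+\eta$, and let $\varepsilon\in[\varepsilon_*,1]$.

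*Step 1: grouping the rules.* Put $g_\theta(x)=f(\theta,J^{-1}x)$ for $x\in\mathbb I^{mk}$. Lemma 4.4, applied to the graphs of the maps $g_\theta$, gives at most $C\varepsilon^{-d}$ groups. Fix a group and a representative $\theta_0$ in it. For any $\theta$ in the group, each point of the graph of $g_\theta$ is at distance less than $\varepsilon$ from the graph of $g_{\theta_0}$. Therefore

$$
|g_\theta(x)-g_{\theta_0}(x)|\le\omega(x):=\varepsilon+\sum_{j=1}^q\operatorname{osc}_\varepsilon g_{\theta_0,j}(x).
$$

Each coordinate $g$ of $g_{\theta_0}$ satisfies

$$
\operatorname{osc}_\varepsilon g\le\varepsilon+\varepsilon\sum_{y\in\varepsilon\mathbf Z\cap[-1,1]}1_{E_g(y,\varepsilon)} .
$$

The sum has at most $3/\varepsilon$ terms. By Lemma 4.2 and Theorem 4.1, for any fixed $L$ and uniformly in $\theta_0$,

$$
P_k(\omega)\le C\varepsilon^\gamma.\tag{5.2}
$$

*Step 2: insuring one group.* Fix $\beta$. Let $w_\tau$ be the factor earned in period $\tau$ by the rule $(\theta_0,\beta)$. Let $U_\tau$ be the supremum of the corresponding factors over all $\theta$ in the group. Both equal 1 for $\tau\le k$. For $\tau>k$, (2.3) and the assumptions on $A$ give

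$$
U_\tau\le e^{C(1+|\mu_\tau|)},\qquad U_\tau-w_\tau\le U_\tau\log\frac{U_\tau}{w_\tau}\le CU_\tau(1+|\mu_\tau|)\,\omega(Js_{\tau-1}).
$$

Hence, for an $L$ depending only on the class and the band,

$$
U_{\tau-k}\cdots U_{\tau-1}(U_\tau-w_\tau)\le F(\mu_{\tau-k},\dots,\mu_\tau):=Ce^{L\sum_{i=\tau-k}^\tau|\mu_i|}\,\omega(Js_{\tau-1}).\tag{5.3}
$$

By (3.2), (3.3) and (5.2), we have $\Pi_{k+1}(F)<\pi$ for a premium $\pi=C\varepsilon^\gamma$.

Set $V_\tau=(1+\pi)^{-\tau-1}U_1\cdots U_\tau$, which is known at time $\tau$. At each integer time $\tau\ge0$, the *insured account* acts as follows.

1. It invests $V_\tau$ in the rule $(\theta_0,\beta)$ for one period.
2. It invests $\pi V_\tau$ in a hedge that pays at least $V_\tau F(\mu_{\tau+1},\dots,\mu_{\tau+k+1})$ at time $\tau+k+1$.
3. It leaves any surplus in cash.

This can be financed from unit wealth. At time 0 it requires $(1+\pi)V_0=1$. At time $\tau\ge1$ the rule returns $V_{\tau-1}w_\tau$. If $\tau>k$, the hedge opened at time $\tau-k-1$ matures, and by (5.3) it pays at least

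$$
V_{\tau-k-1}U_{\tau-k}\cdots U_{\tau-1}(U_\tau-w_\tau)\ge V_{\tau-1}(U_\tau-w_\tau).
$$

In every case the account receives at least $V_{\tau-1}U_\tau=(1+\pi)V_\tau$, which is what it needs. Hedges that are still running have positive value. So the wealth of the account at time $T$ is at least

$$
(1+\pi)^{-T}U_1\cdots U_T\ \ge\ e^{-CT\varepsilon^\gamma}\sup_{\theta\text{ in the group}}W_T(\theta,\beta).\tag{5.4}
$$

*Step 3: the linear parameters.* Let $N\ge T$, and place a grid of mesh $1/\lceil\sqrt N\rceil$ on $[0,1]^p$. By (2.3), the Hessian of $\beta\mapsto\log W_T(\theta,\beta)$ is $O(T)$. Write $\beta$ as a convex combination of the vertices of its grid cube, and average the Taylor expansions about $\beta$. The linear terms cancel. Hence some vertex $\beta_0$ satisfies $W_T(\theta,\beta_0)\ge cW_T(\theta,\beta)$.

*Step 4: the mixture.* For $i=0,1,\dots$ put $N=2^i$ and $\varepsilon=\max\{\varepsilon_*,N^{-1/\gamma}\}$. There are at most $CN^{p/2+d/\gamma}$ pairs consisting of a group and a grid point. Divide the wealth $1/((i+1)(i+2))$ equally among their insured accounts. These amounts sum to 1 over $i$, and this defines the strategy.

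Given $T$, take $i$ with $T\le N<2T$. Then $T\varepsilon^\gamma\le1+T\varepsilon_*^\gamma$. By Step 3 and (5.4),

$$
W_T^*/\widehat W_T\le C(i+2)^2\,T^{p/2+d/\gamma}\exp\{CT\varepsilon_*^\gamma\}.
$$

The choice of $\gamma$ now gives (5.1). □

Two consequences parallel the discussion of (1.1) by Cross and Barron. If the resolution is chosen to tend to zero with the horizon, however slowly, the investor attains the hindsight growth rate uniformly over admissible paths. If $\varepsilon_*\le T^{-1/\alpha-\kappa}$ for some $\kappa>0$, the wealth ratio is at most $T^{p/2+d/\alpha+o(1)}$.

### 5.2. Periods Outside the Band

A violation of the volatility condition does only local damage.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 5.1, consider any path with $|\delta_t|^2\le2h$ for all $t$. Let $\mathcal B$ be the set of $\tau\le T$ for which one of the periods $\max\{1,\tau-k\},\dots,\tau$ is not admissible. The strategy can be chosen so that (5.1) holds on all such paths with the additional factor*

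$$
\exp\Bigl\{C\sum_{\tau\in\mathcal B}\bigl(|\mu_\tau|+\operatorname{tr}K(\tau-1,\tau)\bigr)\Bigr\}.
$$

*Proof.* Leverage is at most $1/(8\sqrt h)$, so all accounts and hedges stay positive on these paths. Redefine $U_\tau=w_\tau$ for $\tau\in\mathcal B$. No insurance payment is then needed at such times. At all other times $\tau>k$, the maturing hedge has met only admissible periods and pays as before. Steps 2–4 therefore apply to the product of the rules' factors over $\tau\notin\mathcal B$. For $\tau\in\mathcal B$, (2.3) bounds the absolute log factor of every rule by $C(|\mu_\tau|+\operatorname{tr}K(\tau-1,\tau))$. □

### 5.3. A Note on Computation

For a known horizon only one value of $i$ is needed. The number of accounts is then polynomial in $T$, and their basic bets have the explicit form (3.4). The number of accounts is exponential in $p$ and $d$, however. We also make no claim about the cost of computing the decompositions of Section 4 for a general tame class.

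## 6. A MATCHING LOWER BOUND

Take one stock, $k=1$, $\Theta=\mathbf R^d$ with $d\ge1$, and $\xi\in\{0,1,\dots,p\}$. When $\xi_{\tau-1}=j\ge1$, the rule holds the proportion $\beta_j$. When $\xi_{\tau-1}=0$, it is fully invested if $\mu_{\tau-1}$ exceeds an odd number of the levels $\theta_1,\dots,\theta_d$, and otherwise it holds cash. We call this tame class the *threshold class*. For $d=1$ and $p=0$ it is the class with which we began.

**THEOREM 6.1.** *Fix a volatility band, $d\ge1$, $p\ge0$ and $\eta>0$. There are $c,C,h_0>0$ such that the threshold class satisfies*

$$
R_T\ge\Bigl(\frac p2+\frac d\alpha-\eta\Bigr)\log T+cT\varepsilon_*^{\,\alpha+\eta}-C
$$

*whenever $\sigma_+^2/n\le h\le h_0$, $1\le\Lambda\le\infty$ and $T\ge1$.*

We use random price paths. A *fair step* of size $r\le1$ has $\delta=\pm r$ with probabilities $1/(1+e^{\pm r})$. Both probabilities exceed $\frac14$, and $\mathbf Ee^\delta=1$ and $\mathbf E\delta=O(r^2)$. Any portfolio preserves expected wealth in a fair step.

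A *plain step* is a fair step of size $\sigma_n=\sigma_+/\sqrt n\le\sqrt h$, and a *plain period* consists of $n$ independent plain steps. Taking $h_0$ small makes $n$ large. By the central limit theorem, a plain period then has

$$
\mathbf E(e^\mu-1)^+\ge c_0>0.\tag{6.1}
$$

The next lemma says how well the market can aim. It is a variant of the lower bound of Armstrong and Zeitouni (2016) that allows for the drift of log prices. As before, $X_t$ is the log return since the start of the period.

**LEMMA 6.1.** *Let $\gamma\in(\alpha,3/2]$. There is $c>0$ such that the following holds for large $n$. For every $y\in[0,d]$, every trading time $t_1\in[\frac12,1]$, and every $\varepsilon\in[\sigma_n,1]$, fair steps of sizes $\sigma_\pm/\sqrt n$ can be chosen adaptively so that $\mathbf P(|X_{t_1}-y|\le\varepsilon)\ge c\varepsilon^\gamma$.*

*Proof.* See the Appendix. □

*Proof of Theorem 6.1.* Fix $\alpha<\gamma<\gamma_1\le3/2$. We prove

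$$
R_T\ge cT\varepsilon_*^\gamma-C\tag{6.2}
$$

and

$$
R_T\ge(p/2+d/\gamma_1)\log T-C.\tag{6.3}
$$

The theorem follows by taking $\gamma_1$ close to $\alpha$ and forming a convex combination with small weight on (6.2).

Both proofs use a comparison of expectations, as in Ordentlich and Cover (1998). Suppose that a random admissible path and a random variable $D>0$ satisfy $\mathbf E[D\widehat W_T]\le1$ for every strategy. Then

$$
R_T\ge\log\mathbf E[DW_T^*].\tag{6.4}
$$

*Proof of (6.2).* Set $\xi\equiv0$, and put $\theta_2,\dots,\theta_d$ above every attainable return. For a small constant $c_2>0$ define

$$
j=\lfloor c_2/(\Lambda\sigma_n)\rfloor,\qquad\varepsilon=j\sigma_n+\sqrt h,\qquad t_1=1-(j+1)/n .
$$

Then $\varepsilon\ge\max\{\sqrt h,c_2/\Lambda\}\ge c\varepsilon_*$. For small $h_0$ we also have $\varepsilon\le1$ and $t_1\ge\frac12$.

Group the periods in pairs, making any leftover period plain. We maintain an open interval of surviving values $\theta_1\in(0,1)$, all of which have earned the same wealth. Before each pair, and before a leftover period, shrink the interval to exclude the last return. All survivors then take the same position.

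Let $y$ be the midpoint of the interval. In the first period of the pair, use Lemma 6.1 up to time $t_1$, and let $\mathcal A$ be the event $|X_{t_1}-y|\le\varepsilon$.

- If $\mathcal A$ fails, finish the period with plain steps.
- If $\mathcal A$ occurs, take $j$ nonrandom steps of size $\sigma_n$, each toward $y$ (upward if at $y$). The distance to $y$ is then at most $\sqrt h$. Finish with a fair step whose size is that distance. Call the outcome $\mu=y$ a *hit*.

The period is admissible, since all steps but the last have size $\sigma_\pm/\sqrt n$ and the last has size at most $\sqrt h$.

The second period is plain. After a hit, the two halves of the interval take opposite positions, and we keep the half that does better. Its factor $\max\{1,e^\mu\}$ has conditional mean at least $1+c_0$. Without a hit, shrink the interval to exclude the first period's return. The survivors' factor then has conditional mean 1.

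During the nonrandom steps, the investor's wealth grows by a factor of at most $e^{2c_2}$. Indeed, there are no such steps if $\Lambda=\infty$, and otherwise the factor is at most $e^{2\Lambda j\sigma_n}$. Let $D$ contain one factor $e^{-2c_2}$ for each occurrence of $\mathcal A$. All other steps are fair, so $\mathbf E[D\widehat W_T]\le1$.

Now consider the survivors' factor over one pair, multiplied by that pair's contribution to $D$. The part earned up to $t_1$ has mean 1 and is at least $e^{-1}$ on $\mathcal A$. The remaining part has conditional mean 1 off $\mathcal A$. On $\mathcal A$, the nonrandom steps contribute at least $e^{-c_2}$. A hit has conditional probability at least $\frac14$, and the last step contributes at least $e^{-1}$ when it occurs. So on $\mathcal A$ the remaining part has conditional mean at least

$$
e^{-3c_2}\bigl(1+c_0/(4e)\bigr).
$$

Fix $c_2$ so that this exceeds 1. Given the past, the whole pair then has mean at least $1+c\mathbf P(\mathcal A)\ge1+c\varepsilon_*^\gamma$. Thus $\mathbf E[DW_T^*]\ge(1+c\varepsilon_*^\gamma)^{\lfloor T/2\rfloor}$, and (6.4) gives (6.2).

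*Proof of (6.3).* By (6.2) we may assume that $T$ is large. Let $N$ be the largest power of two not exceeding $T^{1/\gamma_1}$. If $\sigma_n>1/(3N)$, then (6.2) gives $R_T\ge cT^{1-\gamma/\gamma_1}-C$, which is enough. So assume $\sigma_n\le1/(3N)$.

We use only fair steps and take $D=1$. Each $\mathbf Q_{\theta,\beta}=W_T(\theta,\beta)\,\mathbf P$ is then a probability measure. Suppose that a single estimator identifies each member of a finite parameter set $\mathcal S$ with $\mathbf Q_{\theta,\beta}$-probability at least $\frac12$. The events of identification are disjoint, so $\mathbf EW_T^*\ge|\mathcal S|/2$. This use of estimators goes back to Rissanen (1984). It remains to construct the path and the estimator with $|\mathcal S|\ge cN^dT^{p/2}$.

Let $\theta_j$ range over $\{j-1+i/N:0\le i<N\}$. Binary search determines $\theta$ through $d\log_2N$ adaptively chosen questions. Each asks on which side of a gap between consecutive candidates some $\theta_j$ lies. Give each question $T_0=\lfloor T/(4d\log_2N)\rfloor$ pairs of periods with $\xi=0$.

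In the first period of each pair, aim at the center of the gap by Lemma 6.1, with $t_1=1$ and $\varepsilon=1/(3N)$. Let $\pi_0\ge cN^{-\gamma}$ be the probability of success. The rule's factor in this period is 1 or $e^\mu$, and $0\le\mu\le d$ on success. So under $\mathbf Q_{\theta,\beta}$ the conditional probability of success lies in $[\pi_0,e^d\pi_0]$.

The second period is plain. After a success, the answer to the question determines whether the rule is invested, because $\theta_1,\dots,\theta_{j-1}$ lie below the gap and $\theta_{j+1},\dots,\theta_d$ lie above it. Under $\mathbf Q_{\theta,\beta}$, the second return is positive with probability $q_0=\mathbf P(\mu>0)$ if the rule holds cash. If the rule is invested, this probability is $q_1=\mathbf E[e^\mu;\mu>0]\ge q_0+c_0$.

Answer the question by the sign of the sum, over successful pairs, of

$$
1\{\text{second return}>0\}-\tfrac12(q_0+q_1).
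$$

The compensator of this sum has the correct sign and magnitude at least $T_0\pi_0c_0/2$. Its martingale part has variance at most $T_0e^d\pi_0$. By Chebyshev's inequality the answer is wrong with probability at most $C/(T_0\pi_0)$. The probability that any answer is wrong is therefore $O(T^{\gamma/\gamma_1-1}\log^2T)$, which is below $\frac14$ for large $T$.

At least $T/2$ periods remain. Make them all plain and, if $p\ge1$, assign $\lfloor T/(2p)\rfloor$ of them to each value $\xi=j\ge1$. For a plain step write $x=e^\delta-1$. Then $\mathbf Ex^2$ is of order $1/n$. Under $\mathbf Q_{\theta,\beta}$, the steps in the periods with $\xi=j$ are independent, with $x$ having mean $\beta_j\mathbf Ex^2$ and second moment at most $2\mathbf Ex^2$. The average of $x/\mathbf Ex^2$ over these steps thus has mean $\beta_j$ and variance at most $C/T$.

Let each $\beta_j$ range over a grid of mesh $C'/\sqrt T$. For large $C'$, rounding these averages identifies $\beta$ with probability at least $\frac34$. This provides the required set $\mathcal S$ and proves (6.3). □

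## 7. CONCLUSION

Under a volatility band, continuity of the target rules is not needed for pathwise universality. Given enough trading and leverage, every tame class of bounded rules, with discontinuities determined by finitely many past returns, can be tracked to within a polynomial factor. For this kind of side information and this model of trading, the result answers the question of Bhatt, Ryu, and Kim (2022).

The two main theorems also identify the cost. If $\varepsilon_*\le T^{-1/\alpha-\kappa}$ for some $\kappa>0$, the threshold class has

$$
R_T=\Bigl(\frac p2+\frac d\alpha+o(1)\Bigr)\log T,
$$

and no tame class with the same $p$ and $d$ has a larger leading term. If instead $h\le h_0$ and $\varepsilon_*\ge T^{-1/\alpha+\kappa}$, its regret grows at least as a power of $T$. When $h$ is of order $1/n$, the critical resources are therefore $T^{2/\alpha}$ trades per period and leverage $T^{1/\alpha}$.

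Leverage and the volatility floor are both essential. Taking $\Lambda=1$ in Theorem 6.1 shows that a long-only investor has regret linear in $T$, however large $n$ is. And since $\alpha\to0$ as $\sigma_-\to0$, no polynomial bound on the wealth ratio survives the removal of the floor. We leave open the case of rules with unbounded memory, and the question of which tame classes admit algorithms polynomial in their dimension.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 3.1

For $\gamma\in(0,1]$ consider

$$
F''+yF'+\gamma F=0,\qquad y\ge0.\tag{A.1}
$$

Differentiating shows that $F'''=-(1+\gamma)F'$ at any zero of $F''$.

Let $E_\gamma$ be the solution with $E_\gamma(0)=1$ and $E_\gamma'(0)=0$, and let $y_-(\gamma)$ be the first zero of $E_\gamma''$. On $(0,y_-)$ the solution is concave and decreasing, and hence positive by (A.1). So $y_-$ is finite, $E_\gamma'(y_-)<0$, and $E_\gamma(y_-)>0$. The zero is simple and therefore continuous in $\gamma$. On $[0,y_-]$ we have $-E_\gamma''\le\gamma$, which gives

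$$
\gamma(1-y_-^2/2)\le\gamma E_\gamma(y_-)=-y_-E_\gamma'(y_-)\le\gamma y_-^2 .
$$

Thus $y_-^2\ge2/3$.

A second solution, defined also for $\gamma=0$, is

$$
D_\gamma(y)=\int_0^\infty t^{1-\gamma}(y+t)e^{-(y+t)^2/2}\,dt .
$$

Integration by parts shows that $D_\gamma$ solves (A.1) and that $D_\gamma'<0$ for $y>0$. It is positive, and it decays rapidly together with its derivatives.

For $\gamma>0$ we have $D_\gamma''(0)<0$, and $D_\gamma'''>0$ at every positive zero of $D_\gamma''$. A positive decreasing function cannot remain concave. So $D_\gamma''$ has exactly one zero $y_+(\gamma)$, and it is continuous in $\gamma$. Since $D_0''(y)=-yD_0'(y)>0$ for all $y>0$, we have $y_+(\gamma)\to0$ as $\gamma\to0$.

At $\gamma=1$ both solutions equal $e^{-y^2/2}$. The continuous ratio $y_-/y_+$ therefore equals 1 at $\gamma=1$ and tends to infinity as $\gamma\to0$. Let $\alpha$ be the largest root in $(0,1]$ of

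$$
\sigma_-\,y_-(\alpha)=\sigma_+\,y_+(\alpha),\tag{A.2}
$$

and let $z_0$ be the common value. The assertions about $\alpha$ follow. Define

$$
\varphi(z)=\begin{cases}E_\alpha(|z|/\sigma_-)/E_\alpha(y_-),&|z|\le z_0,\\ D_\alpha(|z|/\sigma_+)/D_\alpha(y_+),&|z|\ge z_0.\end{cases}
$$

At $z_0$ both pieces have value 1 and second derivative 0. By (A.1), both have first derivative $-\alpha/z_0$ there. The inner piece is concave and the outer piece is convex, so $\mathcal L_\alpha\varphi=0$. The regularity and decay are inherited from the two pieces. □

The proofs of Theorems 5.1 and 6.1 apply to any root of (A.2). Comparing the two theorems shows that the root is in fact unique.

### A.2. Proof of Lemma 4.4

We use induction on $d$. For $d=0$ the set $\Theta$ is finite. By induction we may discard any tame subset of $\Theta$ of dimension less than $d$. By cell decomposition and a tame change of parameter, we may assume that $\Theta$ is an open subset of $\mathbb I^d$. We keep it open by discarding only relatively closed sets.

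Put $F(x,\theta)=\operatorname{dist}(x,S_\theta)$ for $x\in\mathbb I^N$. This function is bounded, tame and 1-Lipschitz in $x$. The Hausdorff distance between $S_\theta$ and $S_{\tilde\theta}$ is at most $\sup_x|F(x,\theta)-F(x,\tilde\theta)|$.

Let $U\subset\mathbb I^N\times\Theta$ be the open set on which $F$ is $C^1$. Its complement has dimension less than $N+d$. After discarding, the complement of every fiber $U_\theta$ has dimension less than $N$. In particular $U_\theta$ is dense. Together with the Lipschitz bound in $x$, this makes $F$ continuous on all of $\mathbb I^N\times\Theta$.

Let $x(\theta)\in U_\theta$ be any tame choice, and put $\Psi(\theta)=(x(\theta),F(x(\theta),\theta))$. Since $|\nabla_xF|\le1$, the chain rule gives

$$
|\nabla_\theta F(x(\theta),\theta)\cdot e|\le2\,|D\Psi(\theta)e|,\qquad e\in\mathbf R^d,\tag{A.3}
$$

wherever $x(\cdot)$ is differentiable.

We claim that the set $\mathcal V_\theta=\{\nabla_\theta F(x,\theta):x\in U_\theta\}$ is bounded for all $\theta$ outside a set of dimension less than $d$. Otherwise it is unbounded for all $\theta$ in some cube. Choose $x_L(\theta)\in U_\theta$, tamely in $(L,\theta)$, with $|\nabla_\theta F(x_L(\theta),\theta)|\ge L$. By (A.3), the corresponding maps satisfy $\sum_i|\partial_i\Psi_L|\ge L/2$ almost everywhere on the cube. But the coordinates of $\Psi_L$ are bounded, and on each line parallel to an axis they have a bounded number of intervals of monotonicity. Both bounds are uniform in $L$. So $\int\sum_i|\partial_i\Psi_L|\le C$, a contradiction for large $L$. Discard the exceptional set.

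Next choose tamely $x_1(\theta),\dots,x_d(\theta)\in U_\theta$ such that every vector in $\mathcal V_\theta$ is a combination of the gradients at these points, with coefficients in $[-2,2]$. Such points exist by Cramer's rule: choose from $\mathcal V_\theta$ a basis of its span whose parallelepiped has at least half the supremal volume, and add arbitrary points if the rank is less than $d$.

Let $\Psi_1,\dots,\Psi_d$ be the corresponding maps, and put $\Phi(\theta)=(\theta,\Psi_1(\theta),\dots,\Psi_d(\theta))$. This map is bounded and tame, and it is $C^1$ after a last discarding. By (A.3),

$$
|\nabla_\theta F(x,\theta)\cdot e|\le4d\,|D\Phi(\theta)e|\qquad\text{for all }(x,\theta)\in U.\tag{A.4}
$$

By (P), the set $\Phi(\Theta)$ is a finite union of images of tame $C^1$ maps on $(0,1)^d$ with bounded derivatives. Each has the form $y\mapsto\Phi(\theta(y))$, where $\theta(\cdot)$ is $C^1$ because it is the first component.

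Let $y_t$, $0\le t\le1$, be a segment in $(0,1)^d$. The tame set $\{(x,t):(x,\theta(y_t))\notin U\}$ has dimension at most $N$, since each of its fibers over $t$ has dimension less than $N$. So for a dense set of $x$ it contains only finitely many $t$. For these $x$, the function $t\mapsto F(x,\theta(y_t))$ is continuous, and by (A.4) its derivative is at most $C|y_1-y_0|$ in absolute value outside a finite set. By density,

$$
\sup_x|F(x,\theta(y_1))-F(x,\theta(y_0))|\le C|y_1-y_0| .
$$

Cutting each copy of $(0,1)^d$ into cubes of side $c\varepsilon$ completes the proof. □

### A.3. Proof of Lemma 6.1

Take $\psi$ and $u$ from Lemma 3.2(b), and choose $z_1\ge1$ with $\psi\le0$ outside $[-z_1,z_1]$. Let $\bar v\le\frac16$ be small and let $M$ be large. We first allow any $t_1\in[\frac13,1]$ and suppose that $M/\sqrt n\le\varepsilon\le\sqrt{\bar v/2}$.

Put $v_t=t_1-t+\varepsilon^2$ and $u_t=u(v_t,X_t-y)$. Take plain steps until the first trading time $t_0$ at which $v_t\le\bar v$. Then $t_0\ge\frac16$, and $v_{t_0}\ge\bar v/2$ for large $n$. Since $\psi(0)>0$, the Berry–Esseen theorem gives $\mathbf P(u_{t_0}\ge c)\ge c$, uniformly in $y$, $t_1$ and $\varepsilon$.

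From $t_0$ on, write $v=v_t$ and $z=(X_t-y)/\sqrt v$. Take a fair step of size $\sigma/\sqrt n$, where $\sigma\in\{\sigma_-,\sigma_+\}$ satisfies $\sigma^2\psi''(z)=G(\psi''(z))$. In (3.1) we now have

$$
a=\frac1{nv}\le M^{-2},\qquad x^2=\sigma^2a,\qquad\mathbf Ex=O(a\sqrt v).
$$

The conditional mean increment of $u_t$ is therefore at least

$$
v^{-\gamma/2}a\chi(z)\bigl(c_1/2-C\sqrt{\bar v}-C/M\bigr)\ge0 .
$$

So $u_t$ is a submartingale on $[t_0,t_1]$. Its final value is at most $C\varepsilon^{-\gamma}1\{|X_{t_1}-y|\le z_1\varepsilon\}$. Conditioning on $\{u_{t_0}\ge c\}$, we obtain

$$
\mathbf P(|X_{t_1}-y|\le z_1\varepsilon)\ge c\varepsilon^\gamma .
$$

After adjusting $c$, this proves the claim for all radii in $[z_1M/\sqrt n,\,1]$ and all $t_1\in[\frac13,1]$.

For a radius $\varepsilon\in[\sigma_n,z_1M/\sqrt n]$ and $t_1\ge\frac12$, put $j=\lceil z_1M/\sigma_+\rceil$. Apply the result just proved at time $t_1-j/n$ with radius $z_1M/\sqrt n$, and then take $j$ plain steps. With conditional probability at least $4^{-j}$, each of them is directed toward $y$, and the walk then ends within $\sigma_n$ of $y$. The total probability is at least $cn^{-\gamma/2}\ge c\varepsilon^\gamma$. □
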